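# A Threshold in the Tikhonov Parameter for Uniqueness in Distributed Control of Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a tracking problem for a semilinear parabolic equation in dimension $n\le 3$. Control and observation act on the whole cylinder, the elliptic operator is symmetric, and the nonlinearity $a(y)$ is $C^2$ with derivative bounded below. Constant bounds on the control and the state are allowed, under a Slater condition. We ask when the optimal control is unique for every target. There is a threshold $\lambda^*\in[0,+\infty]$ for the Tikhonov parameter $\lambda>0$: below it every target has exactly one local solution, and above it some smooth target has two global solutions. We characterize when $\lambda^*>0$. With two state bounds and no control bounds, this happens if and only if $a'$ is convex between the state bounds. With only an upper control bound, the condition is convexity of $a$ on the range of the states, together with a tail condition at $-\infty$. With two control bounds, or with no constraints at all, $a$ must be affine on that range. Without constraints, each fixed bounded target nevertheless has a unique global solution for all small $\lambda$.

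**Keywords** Optimal control · Semilinear parabolic equations · Uniqueness · State constraints · Hidden convexity

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain with boundary $\Gamma$, let $0<T<+\infty$, and write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Given $y_d\in L^2(Q)$ and $\lambda>0$, we study the problem

$$\text{(P)}\quad \min_{u\in U_{ad}} J(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\lambda2\int_Q u^2\,dx\,dt,$$

$$U_{ad}=\{u\in L^2(Q):\ \alpha\le u\le\beta\ \text{ and }\ \gamma_1\le y_u\le\gamma_2\ \text{ a.e. in }Q\}.$$

Each of the constants $\alpha<\beta$ and $\gamma_1<\gamma_2$ may be infinite. The state $y_u$ solves

$$\frac{\partial y}{\partial t}+Ay+a(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$. The following hypotheses are in force in all our statements.

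**Assumption 1** The matrix $(a_{ij})$ is symmetric and uniformly positive definite, with entries in $L^\infty(\Omega)$.

**Assumption 2** We have $y_0\in L^\infty(\Omega)$, $a\in C^2(\mathbb R)$, and $a'\ge C_a$ for some $C_a\le0$.

**Assumption 3** There exist $\varepsilon_0>0$ and $\hat u\in L^\infty(Q)$, with state $\hat y$, such that $\alpha+\varepsilon_0\le\hat u\le\beta-\varepsilon_0$ and $\gamma_1+\varepsilon_0\le\hat y\le\gamma_2-\varepsilon_0$.

Assumption 3 is automatic when there are no state constraints.

Let $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. By [5, Theorem 2.1], for every $u\in L^2(Q)$ equation (1) has a unique solution $y_u\in W(0,T)$ with $a(y_u)\in L^2(Q)$. Moreover, $u_k\rightharpoonup u$ in $L^2(Q)$ implies $y_{u_k}\rightharpoonup y_u$ in $W(0,T)$, and hence $y_{u_k}\to y_u$ in $L^2(Q)$. That theorem is stated for $n\ge2$ and $a(0)=0$, but its proof does not use the first restriction, and $a(0)$ can be moved to the right hand side. It follows that (P) has a global solution. Bounded controls have bounded states. Local solutions are understood in the $L^2(Q)$ sense.

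Casas [4, Sect. 2] showed that the Tikhonov term makes control bounds unnecessary for the existence of a bounded optimal control, and left uniqueness open. His example with two solutions has a nonconvex cost, and the positive result that he quotes asks for $\lambda$ to be large. We ask for which data (P) is uniquely solvable *for every target*. For this property it is the small values of $\lambda$ that are favorable.

**Theorem 1** *There exists $\lambda^*\in[0,+\infty]$, independent of $y_d$, with the following properties.*

*(i) If $0<\lambda<\lambda^*$, then for every $y_d\in L^2(Q)$ problem (P) has exactly one local solution $\bar u$. There is $\kappa>0$, independent of $y_d$, such that*

$$J(\bar u)+\frac\kappa2\Big(\|u-\bar u\|_{L^2(Q)}^2+\|y_u-y_{\bar u}\|_{L^2(Q)}^2\Big)\le J(u)\quad\forall u\in U_{ad},\tag{2}$$

*and $y_d\mapsto\bar u$ is globally Lipschitz in $L^2(Q)$.*

*(ii) If $\lambda>\lambda^*$, then (P) has at least two global solutions for some $y_d\in C_c^\infty(Q)$.*

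No claim is made for $\lambda=\lambda^*$. Our main result decides whether the threshold is positive. The range of the feasible states is described by the interval

$$I=(m_1,m_2),\qquad m_1=\inf_{u\in U_{ad}}\operatorname*{ess\,inf}_Q y_u,\qquad m_2=\sup_{u\in U_{ad}}\operatorname*{ess\,sup}_Q y_u ,$$

whose closure in $\mathbb R$ we denote by $\bar I$. By comparison, $m_2$ is finite if $\beta$ is, and $m_1$ is finite if $\alpha$ is.

**Theorem 2** *We have $\lambda^*>0$ if and only if one of the following holds.*

*(a) $\alpha$ and $\beta$ are finite, and $a''=0$ in $I$.*

*(b) $\alpha=-\infty$, $\beta$ is finite, $a''\ge0$ in $I$, and $g(s)=\sup\{a''(r):r\in\bar I,\ r\le s\}$ is integrable on $I$.*

*(c) $\alpha$ is finite, $\beta=+\infty$, $a''\le0$ in $I$, and $g(s)=\inf\{a''(r):r\in\bar I,\ r\ge s\}$ is integrable on $I$.*

*(d) $\alpha=-\infty$, $\beta=+\infty$, and $a''$ is nondecreasing and integrable on $I=(\gamma_1,\gamma_2)$.*

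The integrability conditions are automatic if $I$ is bounded. The proof also gives a lower bound for $\lambda^*$, from which we obtain the following examples.

- Let $a(y)=y^3$ and $\|y_0\|_{L^\infty(\Omega)}<M$, and let $|y_u|\le M$ be the only constraint. Then $\lambda^*\ge1/(81M^4)$, whatever $\Omega$, $A$ and $T$ are. For $a(y)=\sin y$ and the same constraint, $\lambda^*=0$.
- Let $a(y)=e^y$ and $y_0\le0$, and let $u\le\beta$, with $\beta\ge1$, be the only constraint. Then $\lambda^*\ge1/(9\beta^2)$.
- Without constraints, (d) forces $a''=0$. Thus every non-affine $a$ and every $\lambda>0$ admit a smooth target with two global solutions.

The last statement answers the uniqueness question of [4] in the negative; see Remark 1 for the boundedness of the controls. The targets involved cannot remain bounded as $\lambda\to0$.

**Theorem 3** *Assume that $\alpha,\beta,\gamma_1,\gamma_2$ are all infinite. For every $M>0$ there is $\lambda_M>0$ such that (P) has a unique global solution whenever $0<\lambda\le\lambda_M$ and $\|y_d\|_{L^\infty(Q)}\le M$.*

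Let us compare these results with earlier work. For elliptic equations, Ahmad Ali, Deckelnick and Hinze [1, 2] prove that a stationary point is the unique global solution if its adjoint state is small, or has a suitable sign. Uniqueness for parabolic problems with small data is proved in [11]. These criteria depend on the target.

Pighin [12] constructed targets with two global solutions for elliptic problems in a ball, with the control acting on the boundary or on a smaller ball. He also showed that $J$ is convex in $u$ for all targets only if $u\mapsto y_u$ is affine. Christof and Hafemeyer [6] proved nonuniqueness for every non-affine, weakly continuous control-to-state map. They use a Tikhonov term $\|u-u_d\|^2$ in which $u_d$ is chosen together with $y_d$, and they note that this freedom cannot be dropped. Indeed, Christof and Wachsmuth [7, Corollary 5.3] found obstacle control problems with $u_d=0$ that reduce to convex state-constrained problems. This is the closest precedent for the positive part of Theorem 2. We know of no earlier characterization for $u_d=0$, and of no earlier uniqueness theorem covering all targets for a nonlinearity such as $y^3$ or $e^y$. Our setting is narrower than that of [4] in two respects: $A$ is symmetric, and $a$ does not depend on $(x,t)$.

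In Sect. 2 we take the state as the unknown and define $\lambda^*$ through convexity. Sect. 3 shows that conditions (a)–(d) are sufficient. Sect. 4 shows that they are necessary and completes the proofs of Theorems 1 and 2. Theorem 3 is proved in Sect. 5.

## 2 Formulation in the State Variable

We denote the norm and scalar product of $L^2(Q)$ by $\|\cdot\|$ and $(\cdot,\cdot)$. We put $L=\partial_t+A$, $L^*=-\partial_t+A$, $\langle\xi,\eta\rangle_A=\sum a_{ij}\xi_i\eta_j$ and $|\xi|_A^2=\langle\xi,\xi\rangle_A$. All equations carry homogeneous Dirichlet conditions.

By comparison, $|y_u-y_v|\le p$, where $Lp+C_ap=|u-v|$ and $p(0)=0$. Together with [10, Sect. III.7], this gives the first of the estimates

$$\|y_u-y_v\|_{L^\infty(Q)}\le C\|u-v\|_{L^3(Q)},\qquad \|y_u-y_v\|^2\le C\int_Q|u-v|\,|y_u-y_v|.\tag{3}$$

The second follows by testing with $e^{2C_at}(y_u-y_v)$. We also use the Gaussian bound [8, Chapter 3] for the kernel of $e^{-tA}$,

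$$0\le k_t(x,x')\le Ct^{-n/2}e^{-c|x-x'|^2/t},\tag{4}$$

whose constants depend only on $n$ and the ellipticity bounds.

*Remark 1* If there are no state constraints and $y_d\in L^\infty(Q)$, every global solution $\bar u$ is bounded. Indeed, $u_k=\operatorname{Proj}_{[-k,k]}\bar u$ is feasible for large $k$, and its states are uniformly bounded in $L^\infty(0,T;L^2(\Omega))$. The comparison above and (4) give $\|y_{u_k}-y_{\bar u}\|_{L^1(0,T;L^2(\Omega))}\le C\|u_k-\bar u\|_{L^1(Q)}$. Hence
$$0\le J(u_k)-J(\bar u)\le(C-\lambda k)\|u_k-\bar u\|_{L^1(Q)},$$
and $u_k=\bar u$ for large $k$.

Let $\mathcal Y=\{y_u:u\in U_{ad}\}$. The control is recovered from the state by $u=Ly+a(y)$. We define $F_\lambda:L^2(Q)\to[0,+\infty]$ by

$$F_\lambda(y)=\frac12\|y\|^2+\frac\lambda2\|Ly+a(y)\|^2\ \text{ if }y\in\mathcal Y,\qquad F_\lambda(y)=+\infty\ \text{ otherwise.}$$

Then (P) amounts to minimizing $F_\lambda(y)-(y_d,y)$, so the target enters only through a linear term. The sublevel sets of $F_\lambda$ are compact in $L^2(Q)$, by the weak-to-strong continuity of $u\mapsto y_u$.

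If $F_{\lambda_1}$ is convex and $0<\lambda<\lambda_1$, then $F_\lambda$ is convex, being a convex combination of $F_{\lambda_1}$ and $\frac12\|\cdot\|^2$. We set

$$\lambda^*=\sup\big(\{0\}\cup\{\lambda>0:F_\lambda\text{ is convex}\}\big).\tag{5}$$

Theorem 1(ii) follows from the next lemma. It is a variant of classical results on Chebyshev sets [3, 9], which are also the tool of [6]. For targets in a dense convex set, compare [14].

**Lemma 1** *If (P) has a unique global solution for every $y_d\in C_c^\infty(Q)$, then $F_\lambda$ is convex.*

*Proof* For $p\in C_c^\infty(Q)$, let $y(p)$ be the minimizer of $F_\lambda-(p,\cdot)$ and let $V(p)$ be the minimum value. By compactness and uniqueness, $p\mapsto y(p)$ is continuous for the $L^2(Q)$ norm. Since

$$-(q,y(p+q))\le V(p+q)-V(p)\le-(q,y(p)),$$

$V$ is differentiable on finite dimensional subspaces, with $V'(p)q=-(q,y(p))$.

Let $y_1,y_2\in\mathcal Y$ and $\theta\in(0,1)$. Put $y_\theta=(1-\theta)y_1+\theta y_2$ and $c=(1-\theta)F_\lambda(y_1)+\theta F_\lambda(y_2)$. Then $V(p)+(p,y_\theta)\le c$ for all $p$.

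Take increasing finite dimensional spaces $X_k\subset C_c^\infty(Q)$ with dense union in $L^2(Q)$, and let $\pi_k$ be the orthogonal projection onto $X_k$. The function $V(p)+(p,y_\theta)-\frac1{2k}\|p\|^2$ has a maximizer $p_k$ in $X_k$, and $p_k=k\,\pi_k(y_\theta-y(p_k))$. Therefore

$$F_\lambda(y(p_k))+k\|\pi_k(y_\theta-y(p_k))\|^2=V(p_k)+(p_k,y_\theta)\le c .$$

The points $y(p_k)$ lie in the compact set $\{F_\lambda\le c\}$, and their only possible accumulation point is $y_\theta$. Hence $F_\lambda(y_\theta)\le c$. □

## 3 Sufficiency of the Conditions

Differences of states belong to $Z=\{z\in W(0,T):z(0)=0,\ Lz\in L^2(Q)\}$. Since $A$ is symmetric, $Z$, with the norm $\|Lz\|$, is continuously embedded in $H^1(0,T;L^2(\Omega))\cap C([0,T];H_0^1(\Omega))$, and $2(\partial_tz,Az)=\int_\Omega|\nabla z(T)|_A^2\ge0$; see [13, Sect. III.2]. Consequently,

$$\|L^*z\|\le\|Lz\|,\qquad\int_Q|\nabla z|_A^2\le\|z\|\,\|Lz\|,\qquad\|z\|_{L^4(Q)}\le C\|Lz\|.\tag{6}$$

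The second derivative of the Tikhonov term with respect to the state contains $\int_Qu\,a''(y)z^2$, and we have no bound for $u$. The following weighted form of Kato's inequality gives a lower bound that does not involve $u$.

**Lemma 2** *Let $g:\bar I\to\mathbb R$ be continuous, bounded and nondecreasing, with a primitive $h$ such that $0\le h\le H$ in $\bar I$. Then*

$$\int_Qg(y)\,z^2\,Ly\ge-4H\|z\|\,\|Lz\|\quad\forall y\in\mathcal Y,\ \forall z\in Z.\tag{7}$$

*Proof* By (6) and density we may assume $Lz\in C_c^\infty(Q)$. Then $z$ is bounded and vanishes for $t\le t_0$, for some $t_0>0$. Also, $\partial_ty$ and $Ay$ belong to $L^2(\Omega\times(t_0,T))$.

Extend $g$ continuously by constants outside $\bar I$, extend $h$ accordingly, and let $g_\varepsilon=h_\varepsilon'$ be their mollifications. The derivative $g_\varepsilon'$ is bounded and nonnegative. Integration by parts gives

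$$\int_Qg_\varepsilon(y)z^2\partial_ty=\int_\Omega h_\varepsilon(y(T))z(T)^2-2\int_Qh_\varepsilon(y)\,z\,\partial_tz$$

and

$$\begin{aligned}\int_Qg_\varepsilon(y)z^2Ay&=\int_Qg_\varepsilon'(y)z^2|\nabla y|_A^2+2\int_Qz\,\langle\nabla h_\varepsilon(y),\nabla z\rangle_A\\&\ge2\int_Qh_\varepsilon(y)\,z\,Az-2\int_Qh_\varepsilon(y)|\nabla z|_A^2 .\end{aligned}$$

In the last step we tested $Az$ with $h_\varepsilon(y)z$. Adding, letting $\varepsilon\to0$, and using $h(y(T))\ge0$, we obtain

$$\int_Qg(y)z^2Ly\ge2\int_Qh(y)\big(zL^*z-|\nabla z|_A^2\big).$$

Now (7) follows from (6). □

Suppose that one of the conditions (a)–(d) holds. The function $g$ was defined in cases (b) and (c). We put $g=0$ in case (a) and $g=a''$ in case (d).

In all cases $g$ is continuous, nondecreasing and integrable on $\bar I$. Hence $g(s)$ and $sg(s)$ are bounded on $\bar I$, and Lemma 2 applies with $H$ equal to the oscillation on $\bar I$ of a primitive of $g$. Since $|a''|\le|g|$, the functions $a''$, $a'$ and $ag$ are bounded on $\bar I$. Finally, $g-a''$ is nonnegative in case (b), nonpositive in case (c), and zero otherwise. So there is $K\ge0$ such that

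$$v\,\big(g(s)-a''(s)\big)-a(s)g(s)\le K\quad\text{for all }s\in\bar I\text{ and all real }v\in[\alpha,\beta].\tag{8}$$

We set $N=\|a'\|_{L^\infty(I)}+2H$.

**Proposition 1** *Assume one of (a)–(d). Then $\mathcal Y$ is convex. For $y,y+z\in\mathcal Y$, let $u_\theta$ be the control of $y_\theta=y+\theta z$. The function $\phi(\theta)=\frac12\|u_\theta\|^2$ belongs to $C^2[0,1]$, and*

$$\phi''(\theta)\ge\|Lz\|^2-2N\|z\|\,\|Lz\|-K\|z\|^2 .\tag{9}$$

*In particular, $\lambda^*\ge(N^2+K)^{-1}>0$.*

*Proof* The function $y_\theta$ takes values in $\bar I$, where $a$ is Lipschitz. Hence it satisfies the state constraints, and $u_\theta=Ly_\theta+a(y_\theta)\in L^2(Q)$. We have

$$u_\theta=(1-\theta)u_0+\theta u_1+\big[a(y_\theta)-(1-\theta)a(y)-\theta a(y+z)\big].$$

The bracket is nonpositive if $\beta$ is finite and nonnegative if $\alpha$ is finite. Thus $u_\theta\in U_{ad}$.

Since $a'$ and $a''$ are bounded on $\bar I$ and $z\in L^4(Q)$, dominated convergence shows that $\phi$ is $C^2$, with

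$$\phi''(\theta)=\|Lz+a'(y_\theta)z\|^2+\int_Qu_\theta\,a''(y_\theta)z^2 .\tag{10}$$

By (8), $u_\theta a''(y_\theta)\ge g(y_\theta)Ly_\theta-K$. Inserting this in (10) and applying (7) yields (9). It follows that $\phi''\ge-(N^2+K)\|z\|^2$, so $F_\lambda$ is convex when $\lambda(N^2+K)\le1$. □

In the cubic example of Sect. 1 we have $N=9M^2$ and $K=0$. In the exponential example $m_2\le\log\beta$ by comparison, so $N\le3\beta$ and $K=0$.

## 4 Necessity of the Conditions

In this section we assume that $F_\lambda$ is convex for some $\lambda>0$. In particular, $\mathcal Y$ is convex. The substitution $(y,u,a(s))\to(-y,-u,-a(-s))$ preserves our assumptions and exchanges upper and lower bounds; we refer to it as symmetry. We will use twice that the essential range of an $H^1$ function on a connected open set is an interval.

### 4.1 The Sign Imposed by a Control Bound

**Lemma 3** *If $\beta$ is finite, then $a''\ge0$ in $I$. If $\alpha$ is finite, then $a''\le0$ in $I$.*

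*Proof* By symmetry it suffices to prove the first claim. Suppose that $s\in I$ and $a''<0$ in $[s-3\eta,s+3\eta]$.

If $s\ge0$, some $y\in\mathcal Y$ exceeds $s$ on a set of positive measure. Extending $y(t)$ by zero to $\mathbb R^n$, we see that $\{s<y<s+\eta\}$ has positive measure. The case $s<0$ is analogous. A convex combination of $y$ and $\hat y$ then gives $\tilde y\in\mathcal Y$ that stays at a positive distance from the state bounds and satisfies $|\tilde y-s|<2\eta$ on a set $D$ of positive measure. Shrinking $D$, we may assume that the control $\tilde u$ of $\tilde y$ is bounded on $D$.

For measurable $\chi:D\to[0,1]$, let $y[\chi]$ be the state of the control that equals $\beta-\varepsilon_0\chi$ in $D$ and $\tilde u$ elsewhere. By the first estimate in (3), after shrinking $D$ again, all these controls are feasible and $|y[\chi]-s|<3\eta$ in $D$.

Since $y[0]\ne y[\frac12]$, the second estimate in (3) gives $\int_D|y[0]-y[\frac12]|>0$. Take characteristic functions $\chi_k$ converging weakly\* to $\frac12$. Then

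$$\int_D(1-\chi_k)\,\big|y[0]-y[\chi_k]\big|\longrightarrow\frac12\int_D\big|y[0]-y[\tfrac12]\big|>0 .$$

For some $k$ there is therefore a subset of $D$ of positive measure on which both controls equal $\beta$ and the two states differ. By strict concavity of $a$, the control of $\frac12(y[0]+y[\chi_k])$ exceeds $\beta$ on this subset. This contradicts the convexity of $\mathcal Y$. □

For the remaining conditions, one direction $z$ is enough. Let $\zeta\in H_0^1(\Omega)$ solve $A\zeta=1$. This function is bounded, continuous and positive in $\Omega$. Fix $\vartheta\in C_c^\infty(0,T)$ with $\vartheta=1$ in $[T/3,2T/3]$, and put $z=\vartheta\zeta$. Both $z$ and $Lz$ are bounded.

Let $y\in\mathcal Y$ be bounded, and suppose that $y$ and its control $u$ stay at a positive distance from their bounds. Then $y+\theta z\in\mathcal Y$ for small $|\theta|$. Formula (10) is valid, and convexity gives $\|z\|^2+\lambda\phi''(0)\ge0$. Hence

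$$-\int_Qu\,a''(y)z^2\le C_0+2\int_Qa'(y)^2z^2,\qquad C_0=\lambda^{-1}\|z\|^2+2\|Lz\|^2 .\tag{11}$$

### 4.2 Case Without Control Bounds

**Lemma 4** *If $\alpha=-\infty$ and $\beta=+\infty$, then (d) holds.*

*Proof* We first reduce (11) to an inequality in one variable.

*Step 1: Stationary states.* Assumption 3 and the boundary condition imply $\gamma_1<0<\gamma_2$. Let $w\in H_0^1(\Omega)$, with $Aw\in L^2(\Omega)$, take its values in a compact subset of $(\gamma_1,\gamma_2)$. Choose $\tilde\vartheta\in C_c^\infty(0,T)$ with $0\le\tilde\vartheta\le1$ and $\tilde\vartheta=1$ on the support of $\vartheta$. Then (11) applies to $y=(1-\tilde\vartheta)\hat y+\tilde\vartheta w\in\mathcal Y$ and yields

$$-\int_\Omega a''(w)\zeta^2Aw\le C+\int_\Omega\Psi(w)\zeta^2,\qquad\Psi=2(a')^2+|aa''|,\tag{12}$$

with $C$ independent of $w$.

The operators $S_k=(1+A/k)^{-1}$ are positive contractions in $L^1(\Omega)$ and $L^\infty(\Omega)$, and they converge strongly to the identity in $L^1(\Omega)$. Taking $w=S_kc$ for constants $c\in(\gamma_1,\gamma_2)$ in the construction of $y$ shows that $I=(\gamma_1,\gamma_2)$. This identity does not use the convexity of $F_\lambda$.

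Inequality (12) remains true when only $Aw\in L^1(\Omega)$. To see this, apply it to $S_kw$ and use $AS_kw=S_kAw\to Aw$ in $L^1(\Omega)$.

*Step 2: Functions of $\zeta$.* Let $Y:[0,\infty)\to I$ be $C^2$ with $Y(0)=0$, and let $w=Y(\zeta)$. Then $Aw=Y'(\zeta)-Y''(\zeta)|\nabla\zeta|_A^2\in L^1(\Omega)$. Put $\nu(s)=|\{\zeta>s\}|$. For continuous $f$, testing $A\zeta=1$ with $\int_0^\zeta f$ gives $\int_\Omega f(\zeta)|\nabla\zeta|_A^2=\int_0^\infty f\nu\,ds$. Thus (12) becomes

$$\int_0^\infty s^2\nu(s)\,a''(Y)\,Y''\,ds\le C+\int_\Omega\zeta^2\big[\Psi(Y(\zeta))+a''(Y(\zeta))Y'(\zeta)\big]\,dx.\tag{13}$$

The condition $Y(0)=0$ can be dropped. Indeed, apply (13) to $\chi(s/\varepsilon)Y(s)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi(0)=0$, and $\chi=1$ in $[1,\infty)$. The integrands change only where $s<\varepsilon$ or $\zeta<\varepsilon$. They remain uniformly bounded there because of the factors $s^2$ and $\zeta^2$, so we may let $\varepsilon\to0$.

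*Step 3: $a''$ is nondecreasing.* Let $Y_0:\mathbb R\to I$ be smooth and $1$-periodic. We take $Y(s)=Y_0(ks)$ in (13), divide by $k^2$, and let $k\to\infty$. This gives $\int_0^1a''(Y_0)Y_0''\,ds\le0$.

Given $r_0<r_1$ in $I$, let $Y_0$ run through the mollifications of the symmetric triangular wave with minimum $r_0$ and maximum $r_1$. In the limit we obtain $4(r_1-r_0)\big(a''(r_0)-a''(r_1)\big)\le0$.

*Step 4: If $\gamma_2=+\infty$, then $a''\le0$ in $I$.* We need the estimate

$$|\{\zeta<\ell\}|\le C\ell^{1/2}\quad\text{for }0<\ell\le1.\tag{14}$$

Let $\omega=\min\{1,\ell^{-1/2}\operatorname{dist}(x,\Gamma)\}$. Since $\Gamma$ is Lipschitz, $|\{\omega<1\}|\le C\ell^{1/2}$. Testing $A\zeta=1$ with $\omega^2/(\zeta+\ell)$, as in Picone's inequality, gives
$$\int_\Omega\frac{\omega^2}{\zeta+\ell}\le\int_\Omega|\nabla\omega|_A^2\le C\ell^{-1/2}.$$
These two bounds imply (14).

Suppose now that $a''(r_0)>0$ for some $r_0\in I$. By Step 3, the function $b(R)=R\,a''(r_0+R)$ increases to $+\infty$. For $R\ge1$ we have, on $[r_0,r_0+R]$,
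$$0<a''\le b(R)/R,\qquad|a'|\le Cb(R),\qquad|a|\le CRb(R).$$
Hence $\Psi\le Cb(R)^2$ on this interval. In (13) we take

$$Y(s)=r_0+R\,\big((1-s/\ell)^+\big)^3,$$

with $\ell\le1$ so small that $\nu(\ell)\ge|\Omega|/2$. Then $Y'\le0$, $Y''\ge0$ and $a''(Y)>0$. For $0<\delta\le\frac12$ and $0\le s\le\delta\ell/3$ we have $Y\ge r_0+(1-\delta)R$ and $Y''\ge5R/\ell^2$. Therefore (13) and (14) imply

$$\delta^3\ell\;b\big((1-\delta)R\big)\le C+C\ell^{5/2}b(R)^2 .$$

The choice $\ell=b(R)^{-4/5}$ gives, for all large $R$ and all $\delta\in(0,\frac12]$,

$$b\big((1-\delta)R\big)\le C\delta^{-3}b(R)^{4/5}.\tag{15}$$

Put $R_j=(2-2^{-j})R$ for $j\ge0$. Then $2^{-j-2}\le1-R_j/R_{j+1}\le\frac13$, so (15) yields $\log b(R_j)\le C(j+1)+\frac45\log b(R_{j+1})$. Since $b(R_j)\le b(2R)$, iteration gives
$$\log b(R)\le C\sum_{j\ge0}(j+1)(4/5)^j .$$
This contradicts $b(R)\to+\infty$.

*Step 5: Integrability.* If $\gamma_2=+\infty$, Step 4 gives $\int_0^\infty|a''|\le a'(0)-C_a$. The case $\gamma_1=-\infty$ follows by symmetry, and $a''$ is continuous at finite endpoints of $I$. □

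*Remark 2* Only bounded states were used in this proof, and $C_0$ does not depend on the state bounds. In the cubic example of Sect. 1, no fixed $\lambda>0$ can therefore lie below $\lambda^*$ for arbitrarily large $M$. So $\lambda^*\to0$ as $M\to\infty$, and $0<\lambda^*<+\infty$ for large $M$.

### 4.3 Case of One Control Bound

The oscillating states of Step 3 are no longer feasible. Instead, we lower the state through prescribed levels by a feedback of ignition type. Outside a small ball, this feedback acts only where the state is close to the current level.

**Lemma 5** *If $\alpha=-\infty$ and $\beta$ is finite, then (b) holds.*

*Proof* By Lemma 3, $a''\ge0$ in $I$. As $m_2$ is finite, only the case $m_1=\gamma_1=-\infty$ remains. Replacing $\hat u$ by $\min\{\hat u,0\}$ then preserves Assumption 3, so we assume $\hat u\le0$.

We have $C_a\le a'\le a'(m_2)$ in $\bar I$. For every bounded $\mu\ge0$, the state $y$ of $\hat u-\mu$ satisfies $y\le\hat y$, and (11) gives

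$$\int_{T/3}^{2T/3}\!\!\int_\Omega\mu\,a''(y)\zeta^2\le C_1,\tag{16}$$

with $C_1$ independent of $\mu$.

Fix balls $B'\Subset B\Subset\Omega$ and $\xi\in C_c^\infty(B\setminus\overline{B'})$ with $0\le\xi\le\zeta^2$ and $c_0=\int_\Omega\xi>0$. Put $s_0=-1-\|\hat y\|_{L^\infty(Q)}$. We claim that every finite sequence $s_0>s_1>\dots>s_q$ satisfies

$$\sum_{j=1}^q(s_{j-1}-s_j)\,a''(s_j)\le C_1/c_0 .\tag{17}$$

*Step 1: The feedback.* Let $0<\eta<1$, let $\tau>0$ be small, and set $t_j=T/3+j\tau$, with $t_q\le2T/3$. Define

$$\rho(x,r)=\begin{cases}(\min\{r,1\})^+&\text{if }x\in B',\\(\min\{r,\eta-r\})^+&\text{if }x\notin B'.\end{cases}$$

For $k\ge1$, let $y_k$ solve (1) with right hand side $\hat u-\mu_k$. Here $\mu_k=k\rho(x,y_k-s_j)$ for $t\in(t_{j-1},t_j)$, $1\le j\le q$, and $\mu_k=0$ at all other times. This problem is well posed because $\rho$ is bounded and Lipschitz in $r$. By comparison, $y_{k+1}\le y_k\le\hat y$.

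Let $C_2=\|\hat u\|_{L^\infty(Q)}+\max_{[s_q-1,s_0]}|a|$, and assume $C_2q\tau\le1$. The function $s_j-C_2(t-t_0)$ is a subsolution on $(t_0,t_j)$, since the feedback vanishes on it. Hence

$$y_k(t_j)\ge s_j-C_2q\tau\quad(0\le j\le q),\qquad s_q-1\le y_k\le\hat y\ \text{ in }\Omega\times(t_0,t_q).\tag{18}$$

Let $\omega\in C_c^\infty(\Omega)$ equal $1$ in $B$. Testing the equation with $(y_k-s_q+2)\omega^2$ and using (18), we get

$$\int_{t_0}^{t_q}\!\!\int_B\big(|\nabla y_k|^2+\mu_k\big)\le C.\tag{19}$$

Here and in the next step, $C$ may depend on the levels, but not on $k$, $\tau$ or $\eta$.

*Step 2: Proof of (17).* By (19), the monotone limit $y_\infty$ of $y_k$ belongs to $L^2(t_0,t_q;H^1(B))$, and $\rho(x,y_\infty-s_j)=0$ a.e. in $B\times(t_{j-1},t_j)$. For almost every $t\in(t_{j-1},t_j)$, the function $y_\infty(t)\in H^1(B)$ thus omits the interval $(s_j,s_j+\eta)$ and is at most $s_j$ in $B'$. It follows that $y_\infty(t)\le s_j$ in all of $B$.

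For such $t$, we test the equation with $\xi$ on $(t_{j-1},t)$. By (18) and (19),

$$\int_{t_{j-1}}^{t_j}\!\int_\Omega\mu_k\xi\ge\int_\Omega\big(y_k(t_{j-1})-y_k(t)\big)\xi-C\sqrt\tau .$$

The lower limit of the right hand side as $k\to\infty$ is at least $c_0(s_{j-1}-s_j)-C\sqrt\tau$. Moreover, in this time interval $s_j<y_k<s_j+\eta$ wherever $\mu_k\xi>0$. So (16) implies

$$\sum_{j=1}^q\big[c_0(s_{j-1}-s_j)-C\sqrt\tau\,\big]\min_{[s_j,s_j+\eta]}a''\le C_1 .$$

Letting $\tau\to0$ and $\eta\to0$ proves (17).

*Step 3: Integrability of $g$.* For $i\ge0$, let $M_i=a''(r_i)$ be the maximum of $a''$ on $[s_0-2^{i+1},s_0-2^i]$, attained at $r_i$. We apply (17) to finite sections of $s_0>r_0>r_2>\cdots$ and of $s_0>r_1>r_3>\cdots$. The gap preceding $r_i$ is at least $2^{i-1}$, so $\sum_i2^iM_i\le4C_1/c_0$.

For $s\le s_0-1$, the value $g(s)$ is at most the sum of those $M_i$ with $s_0-2^{i+1}\le s$. Hence
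$$\int_{-\infty}^{s_0-1}g\,ds\le\sum_i2^{i+1}M_i<+\infty .$$
On $[s_0-1,m_2]$ the function $g$ is bounded. □

### 4.4 Proof of Theorems 1 and 2

Proposition 1 gives the sufficiency in Theorem 2. Lemmas 3–5 and symmetry give the necessity. Theorem 1(ii) follows from (5) and Lemma 1.

It remains to prove Theorem 1(i). Let $\lambda<\lambda_1<\lambda^*$. By Theorem 2, Proposition 1 applies. Let $\bar u$ be a local solution and let $u\in U_{ad}$. We use the notation of that proposition with $y=y_{\bar u}$ and $z=y_u-y_{\bar u}$.

Convexity of $F_{\lambda_1}$ gives $\phi''\ge-\lambda_1^{-1}\|z\|^2$, while (9) gives $\phi''\ge\frac12\|Lz\|^2-(2N^2+K)\|z\|^2$. We combine these with weights $\lambda-\varepsilon$ and $\varepsilon$. The function $j(\theta)=J(u_\theta)$ then satisfies

$$j''=\|z\|^2+\lambda\phi''\ge\Big(1-\frac\lambda{\lambda_1}-\varepsilon(2N^2+K)\Big)\|z\|^2+\frac\varepsilon2\|Lz\|^2 .$$

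Fix $\varepsilon\in(0,\lambda)$ so that the first coefficient is positive. Since

$$\|u_\theta-\bar u\|\le\theta\big(\|Lz\|+N\|z\|\big),\tag{20}$$

we obtain $j''\ge\kappa(\|u-\bar u\|^2+\|z\|^2)$, with $\kappa>0$ independent of $u$, $\bar u$ and $y_d$. Local optimality and (20) give $j'(0)\ge0$, and Taylor's formula yields (2). In particular, there is only one local solution.

Finally, let $(\bar u_i,\bar y_i)$ be optimal for the targets $y_{d,i}$, $i=1,2$. Adding the two inequalities (2) gives

$$\kappa\big(\|\bar u_1-\bar u_2\|^2+\|\bar y_1-\bar y_2\|^2\big)\le(y_{d,1}-y_{d,2},\bar y_1-\bar y_2).$$

Hence $\|\bar u_1-\bar u_2\|\le\frac1{2\kappa}\|y_{d,1}-y_{d,2}\|$. □

## 5 Bounded Targets in the Absence of Constraints

To prove Theorem 3 we construct a stationary point whose state is bounded and whose adjoint state is of order $\sigma=\sqrt\lambda$ in $L^\infty(Q)$. We begin with a linear estimate, obtained by the classical method of exponential weights.

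**Lemma 6** *For $\sigma>0$ and $f_1,f_2\in L^\infty(Q)$, the system*

$$\sigma Ly+\psi=f_1,\quad y(0)=y_0,\qquad\sigma L^*\psi-y=f_2,\quad\psi(T)=0\tag{21}$$

*has a unique solution in $W(0,T)^2$. With a constant $C_*$ independent of $\sigma$,*

$$\|y\|_{L^\infty(Q)}+\|\psi\|_{L^\infty(Q)}\le C_*\big(\|f_1\|_{L^\infty(Q)}+\|f_2\|_{L^\infty(Q)}+\|y_0\|_{L^\infty(\Omega)}\big).$$

*Proof* System (21) is the optimality system for minimizing $\|y+f_2\|^2+\|v\|^2$ subject to $\sigma Ly=v+f_1$ and $y(0)=y_0$. It is therefore uniquely solvable, and its solution depends continuously in $W(0,T)^2$ on $(f_1,f_2)\in L^2(Q)^2$.

In the variables $x/\sqrt\sigma$ and $t/\sigma$ we have $\sigma=1$. It thus suffices to treat this case, with constants depending only on $n$ and the ellipticity bounds. We normalize the sum of the norms of the data to be at most $1$.

For $(x_0,t_0)\in\mathbb R^n\times[0,T]$ and $0<\delta\le1$, put $\omega=e^{-\delta(|x-x_0|+|t-t_0|)}$ and

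$$X=\int_Q\omega(y^2+\psi^2),\qquad G=\int_Q\omega\big(|\nabla y|_A^2+|\nabla\psi|_A^2\big)+\sup_t\int_\Omega\omega(y^2+\psi^2)\,dx .$$

Testing the two equations with $\omega y$ and $\omega\psi$, respectively, gives $G\le CX+C_\delta$, with $C$ independent of $\delta$. Testing them instead with $\omega\psi$ and $\omega y$, and subtracting, gives

$$X=\int_Q\omega(f_1\psi-f_2y)+\int_\Omega(\omega y\psi)(0)+\int_Qy\psi\,\partial_t\omega-\int_Q\langle\psi\nabla y-y\nabla\psi,\nabla\omega\rangle_A .$$

Hence $X\le C\delta(X+G)+C_\delta(X+G)^{1/2}$. Fixing $\delta$ small, we conclude that $X+G\le C$. Since $(x_0,t_0)$ is arbitrary, $y(t)$ and $\psi(t)$ are bounded, uniformly in $t$, in the norm $[f]=\sup_{x_0}\|f\|_{L^2(\Omega\cap B_1(x_0))}$.

Summing (4) over unit cubes gives $\|e^{-tA}f\|_{L^\infty(\Omega)}\le C(1+t^{-n/4})[f]$. Now apply Duhamel's formula to

$$Ly+y=y-\psi+f_1,\qquad L^*\psi+\psi=\psi+y+f_2 .$$

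The result follows because $\int_0^\infty e^{-t}(1+t^{-n/4})\,dt$ is finite for $n\le3$. □

*Proof of Theorem 3* Put $\sigma=\sqrt\lambda$ and $R=C_*(M+\|y_0\|_{L^\infty(\Omega)}+1)$.

*Step 1: A stationary point.* Consider the set of pairs with $\|y\|_{L^\infty(Q)}+\|\psi\|_{L^\infty(Q)}\le R$. Map each pair to the solution of (21) with

$$f_1=-\sigma a(y),\qquad f_2=-y_d-\sigma a'(y)\psi .$$

If $\sigma$ is small, depending only on $R$ and $a$, Lemma 6 shows that the set is mapped into itself. The map is continuous and compact in $L^2(Q)^2$, so Schauder's theorem gives a fixed point $(\bar y,\bar\psi)$. Then $\bar y$ is the state of $\bar u=-\bar\psi/\sigma$, and

$$\sigma\big(L^*\bar\psi+a'(\bar y)\bar\psi\big)=\bar y-y_d .\tag{22}$$

*Step 2: Global optimality.* We use the exact expansion of $J$, as in [1], but estimate the remainder by monotonicity, so that no growth condition is needed. For $u\in L^2(Q)$, put $v=u-\bar u$, $z=y_u-\bar y$ and $r=a(y_u)-a(\bar y)-a'(\bar y)z$. From (22) and $\lambda\bar u=-\sigma\bar\psi$ we obtain

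$$J(u)-J(\bar u)=\frac12\|z\|^2+\frac{\sigma^2}2\|v\|^2-\sigma(\bar\psi,r).\tag{23}$$

Let $d=a(y_u)-a(\bar y)-C_az$. The product $z\,d$ is nonnegative, and $(Lz,z)\ge0$ gives
$$(d,z)\le\|v\|\,\|z\|+|C_a|\,\|z\|^2 .$$
Where $|z|\le2R$ we have $|r|\le C_Rz^2$. Where $|z|>2R$ we have
$$|r|\le|d|+C_R|z|\le\frac{z\,d}{2R}+\frac{C_R}{2R}z^2 .$$
Since $|\bar\psi|\le R$, it follows that

$$\sigma|(\bar\psi,r)|\le\frac\sigma2\|v\|\,\|z\|+C_R'\sigma\|z\|^2\le\frac{\sigma^2}4\|v\|^2+\Big(\frac14+C_R'\sigma\Big)\|z\|^2 .$$

If also $C_R'\sigma\le\frac14$, then (23) gives $J(u)\ge J(\bar u)+\frac\lambda4\|u-\bar u\|^2$ for every $u\in L^2(Q)$. Thus $\bar u$ is the unique global solution. □

## References

1. Ahmad Ali, A., Deckelnick, K., Hinze, M.: Global minima for semilinear optimal control problems. Comput. Optim. Appl. **65**, 261–288 (2016)
2. Ahmad Ali, A., Deckelnick, K., Hinze, M.: Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity. Control Cybernet. **48**(2) (2019). arXiv:1902.09639
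3. Asplund, E.: Čebyšev sets in Hilbert space. Trans. Am. Math. Soc. **144**, 235–240 (1969)
4. Casas, E.: The influence of the Tikhonov term in optimal control of partial differential equations. In: Doubova, A., et al. (eds.) Recent Advances in PDEs: Analysis, Numerics and Control. SEMA SIMAI Springer Series, vol. 17. Springer, Cham (2018)
5. Casas, E., Wachsmuth, D.: A note on existence of solutions to control problems of semilinear partial differential equations. SIAM J. Control Optim. **61** (2023). arXiv:2203.12996
6. Christof, C., Hafemeyer, D.: On the nonuniqueness and instability of solutions of tracking-type optimal control problems. Math. Control Relat. Fields **12** (2022). arXiv:2007.08250
7. Christof, C., Wachsmuth, G.: On second-order optimality conditions for optimal control problems governed by the obstacle problem. Optimization **70** (2021)
8. Davies, E.B.: Heat Kernels and Spectral Theory. Cambridge University Press, Cambridge (1989)
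9. Klee, V.: Convexity of Chebyshev sets. Math. Ann. **142**, 292–304 (1961)
10. Ladyzhenskaya, O.A., Solonnikov, V.A., Ural'tseva, N.N.: Linear and Quasilinear Equations of Parabolic Type. American Mathematical Society, Providence (1988)
11. Pighin, D.: The turnpike property in semilinear control. ESAIM Control Optim. Calc. Var. **27** (2021). arXiv:2004.03269
12. Pighin, D.: Nonuniqueness of minimizers for semilinear optimal control problems. J. Eur. Math. Soc. **25**(6), 2127–2162 (2023)
13. Showalter, R.E.: Monotone Operators in Banach Space and Nonlinear Partial Differential Equations. American Mathematical Society, Providence (1997)
14. Tsar'kov, I.G.: Nonunique solvability of certain differential equations and their connection with geometric approximation theory. Math. Notes **75**, 259–271 (2004)
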